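# The Worst-Case Value of Unlabeled Target Data in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much unlabeled target data can be worth to a norm-bounded linear predictor when the source and target tasks are related in an arbitrary known way. Suppose that a learner who is told the target marginal can reach squared error $\varepsilon$. For kernel predictors, we show that a learner with the same labeled data and no unlabeled data can always reach error $O(1/\log^2(1/\varepsilon))$, and that this is tight. The gain from unlabeled data can therefore be exponential, even under covariate shift with a convex class and no cluster assumption, but it has a limit. For $\ell_p$-bounded predictors the exact order is $(|1/p-1/2|+1/\log(1/\varepsilon))^2$, so the limit exists only for $p=2$. With $u$ unlabeled points, the kernel error is $\varepsilon+1/((u+1)\log^2(1/\varepsilon))$ up to logarithms of $u$. For classification with margin $\gamma$, an error of order $\min\{1,1/(\gamma^2(u+1))\}$ remains however small $\varepsilon$ is.

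## 1 Introduction

EASYADAPT (EA) [1] learns a source hypothesis and a target hypothesis jointly from labeled data. Daumé, Kumar and Saha [2] extended it to EA++, which also uses unlabeled target points. They described both methods by *paired hypothesis classes* and showed that the unlabeled points reduce a Rademacher complexity. That analysis compares upper bounds for two algorithms. It leaves open how much better the best semi-supervised learner can be than the best supervised one. We answer this question, in the worst case over all paired classes with a norm-bounded target hypothesis.

The usual benchmark for unlabeled data is a learner who knows the marginal [3, 4]. In single-domain classification, this knowledge can make an unlearnable class learnable [5]. For VC classes it can save a factor of the order of the dimension in labels [6, 7]. Dughmi and Pour [8] match the *certifiable* part of this advantage with quadratically many labels. In domain adaptation, minimax rates over broad families of shifts are often attained without unlabeled data [9, 10]. For a given target and a quadratic constraint, optimal estimators do use the target covariance [11, 12], and unlabeled points can also tune kernel ridge regression [13].

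Let $\Psi_p(\varepsilon,u)$ be the error that $u$ unlabeled points always suffice to guarantee, given that knowledge of the target marginal would yield error $\varepsilon$. The index $p$ refers to the norm that bounds the target hypothesis. Our main theorem is

$$\Psi_p(\varepsilon,0)\asymp\left(\Big|\frac1p-\frac12\Big|+\frac1{\log(1/\varepsilon)}\right)^2,$$

with absolute constants. The upper bound assumes nothing about the dimension, the noise, the number of sources or their relation to the target. The lower bound holds for a convex class in which the source and target hypotheses are equal.

The closest work is that of Lei, Hu and Lee [11]. They show that, in dimension $d$, using the target covariance can improve on tuned ridge regression by a factor $d^{1/4}$. Our separation is exponential and holds against every learner. We know of no earlier bound in the other direction that covers arbitrary relations between tasks.

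Three ideas are borrowed. The upper bound uses an energy argument across scales, as in analytic regularity lemmas [14, 15]. The lower bound lets the marginal single out one hypothesis among many, as in [5, 6, 7]. Its kernel is built from a signed measure with one large moment, a device due to Méla [16].

## 2 Background

### 2.1 Problem Setup and Notations

Fix $1<p<\infty$ and let $1/p+1/q=1$. The target instance space $\mathcal X$ is a countable subset of the unit ball of $\ell_q$. Countability only serves to avoid measurability questions. The case $p=2$ covers every kernel bounded by one.

A *problem* consists of $\mathcal X$, a set $\Theta$, and two objects for each $\theta\in\Theta$:

- a target hypothesis $h_\theta$ with $\|h_\theta\|_p\le1$;
- the law $P_\theta$ of the labeled data $S$.

Nothing else is assumed. For instance, $\theta$ may consist of a pair $(h_s,h_t)$, a source marginal and a noise law. Labeled target examples can be part of $S$, with their inputs treated as fixed.

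The unlabeled sample $U=(x_1,\dots,x_u)$ and the test point $x_n$, where $n=u+1$, are i.i.d. from a target marginal $Q$ on $\mathcal X$. They are independent of $S$. A learner $f$ knows the problem but not $\theta$ or $Q$. Its error is

$$\operatorname{err}(f;\theta,Q)=\mathbb E\big(f(S,U,x_n)-\langle h_\theta,x_n\rangle\big)^2 .$$

The *oracle error* is

$$R(Q)=\inf_f\sup_{\theta\in\Theta}\operatorname{err}(f;\theta,Q).$$

Here $f$ may be designed for $Q$. By Jensen's inequality it suffices to consider deterministic rules $f(S,x)$. The set $\Theta$ does not depend on $Q$, so the marginal rules out no hypothesis.

Throughout, $0<\varepsilon\le1/2$, $\Lambda=\log_2(1/\varepsilon)$ and $\Delta_p=|1/p-1/2|$. The letters $c,C$ denote positive absolute constants.

### 2.2 EA and EA++

The paired class that [2] associates with EA is

$$\{(h_s,h_t):\lambda(\|h_s\|^2+\|h_t\|^2+\|h_s-h_t\|^2)\le1\}.$$

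After rescaling, it is one choice of $\Theta$. EA++ adds to the left side a penalty on the disagreement of $h_s$ and $h_t$ over $U$.

The target hypotheses of EA form the ball of squared radius $2/(3\lambda)$. Taking $h_s=h_t$ shows that those of EA++ include the ball of squared radius $1/(2\lambda)$. The two Rademacher complexities thus differ by a factor of at most $2/\sqrt3$, so this comparison cannot detect a large benefit from unlabeled data.

## 3 Scale averaging

### 3.1 Motivation

The labeled data determines $\langle h_\theta,v\rangle$ well for some directions $v$ and poorly for others. If $R(Q)$ is small, every weighted $Q$-average of test points is a well-determined direction. An individual test point need not be.

A learner without $Q$ can replace the test point by the nearest well-determined direction and discard the residual. The residual depends nonlinearly on the test point, and its averages may still correlate with $h_\theta$. However, averages of residuals taken at different accuracy levels turn out to be almost orthogonal. Combining $T$ levels then reduces the bias to order $1/T$, and about $\Lambda$ levels are available.

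### 3.2 The learner

For $v\in\ell_q$ define

$$N(v)=\inf_{F}\sup_{\theta}\Big(\mathbb E_\theta\big(F(S)-\langle h_\theta,v\rangle\big)^2\Big)^{1/2}.$$

By Minkowski's inequality, $N$ is a seminorm. It is continuous because $N(v)\le\|v\|_q$, and it does not depend on $Q$.

**Lemma 3.1.** *If $R(Q)\le\varepsilon$ and $\beta\in L^2(Q)$, then $N(\mathbb E_Q[\beta(x)x])\le\sqrt\varepsilon\,\|\beta\|_{L^2(Q)}$.*

*Proof.* Take a rule $f$ with worst-case error at most $\varepsilon'>\varepsilon$ on $Q$. Put $F(S)=\mathbb E_{x\sim Q}[\beta(x)f(S,x)]$, apply Cauchy–Schwarz, and let $\varepsilon'\downarrow\varepsilon$. $\square$

Let $\alpha=2|q-2|$, and set

$$T=\big\lfloor\min\{1/(8\alpha),\ \Lambda/4\}\big\rfloor,\qquad \eta_t=2^t\sqrt\varepsilon ,$$

with $1/0=\infty$. If $T=0$, the learner predicts zero. Otherwise it treats a test point $x$ as follows.

1. For $0\le t\le T$, let $g_t(x)$ be the point of $\{g:N(g)\le\eta_t\}$ nearest to $x$ in $\ell_q$.
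2. Form $\bar g(x)=\frac1T\sum_{t=0}^{T-1}g_t(x)$.
3. Output an estimate of $\langle h_\theta,\bar g(x)\rangle$ whose worst-case root mean squared error is at most $\eta_T$.

Nearest points in closed convex subsets of $\ell_q$ exist and are unique. The estimate in step 3 exists because $N(\bar g(x))<\eta_T$.

### 3.3 Implementation

As in EA, the map $x\mapsto\bar g(x)$ is a change of features that does not use the observed labels. Its only tuning parameter is $\varepsilon$. In Gaussian linear models over convex classes, affine estimators attain $N$ up to a constant factor [17]. For general problems our guarantees are information-theoretic, and we make no claim about running time.

## 4 Error Bounds

We first define the quantity under study. We then bound it from above (Theorem 4.1) and from below (Theorem 4.2), and combine the bounds (Theorem 4.3). Finally, we treat finite unlabeled samples for regression and for classification.

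### 4.1 Define the price of not knowing the target

Let

$$\Psi_p(\varepsilon,u)=\sup_{\text{problems}}\ \inf_f\ \sup_{Q:\,R(Q)\le\varepsilon}\ \sup_{\theta\in\Theta}\ \operatorname{err}(f;\theta,Q),$$

where an empty supremum is zero. The learner may be randomized and may depend on $\varepsilon$.

### 4.2 Bound the error without unlabeled data

**Theorem 4.1.** *In every problem, scale averaging has error at most $C(\Delta_p+1/\Lambda)^2$, simultaneously for all $\theta$ and all $Q$ with $R(Q)\le\varepsilon$.*

*Proof.* The proof is given in Appendix A. $\square$

For $p=2$, the bound tends to zero with $\varepsilon$. Along any sequence of kernel problems, whatever the oracle learns with uniformly vanishing error can also be learned with vanishing error and no unlabeled data.

### 4.3 Bound the error of every learner

**Theorem 4.2.** *For all $p,\varepsilon,u$, there is a problem with a finite family of target marginals, each satisfying $R(Q)\le\varepsilon$, on which every learner has worst-case error at least*

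$$c\,\frac{(\Delta_p+1/\Lambda)^2}{u+1}.$$

*This remains true if the $u$ target points are labeled. The hypothesis class is convex and symmetric. In both domains the label lies in $\{-1,+1\}$ and has mean $\langle h_\theta,x\rangle$. The data $S$ consists of $l$ i.i.d. source examples, with $l=\Theta(\varepsilon^{-5})$ when $p=2$.*

*Proof.* The construction is given in Sections 5.1–5.3. $\square$

For arbitrarily large $l$, there is thus a kernel problem on which the oracle error is $O(l^{-1/5})$ and every learner without target data has error $\Omega(1/\log^2l)$. The source and target hypotheses coincide, so the agreement assumption behind EA++ holds exactly.

### 4.4 Combine the two bounds

**Theorem 4.3.** *For all $1<p<\infty$ and $0<\varepsilon\le1/2$,*

$$c\,(\Delta_p+1/\Lambda)^2\le\Psi_p(\varepsilon,0)\le C\,(\Delta_p+1/\Lambda)^2 .$$

*Proof.* Apply Theorem 4.1, and Theorem 4.2 with $u=0$. $\square$

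In particular, $\Psi_p(\varepsilon,0)\to0$ as $\varepsilon\to0$ if and only if $p=2$.

### 4.5 Bound the value of a finite unlabeled sample

#### 4.5.1 Kernel predictors

**Theorem 4.4.** *With $n=u+1$,*

$$c\Big(\varepsilon+\frac1{n\Lambda^2}\Big)\le\Psi_2(\varepsilon,u)\le C\Big(\varepsilon+\frac{\log^3(2n)}{n\Lambda^2}\Big).$$

*Proof.* A problem with one instance, no labeled data and values $\pm\sqrt\varepsilon$ shows that $\Psi_2\ge\varepsilon$. Theorem 4.2 supplies the other term of the lower bound. The upper bound is proved in Appendix B. $\square$

Up to logarithms, $1/\varepsilon$ unlabeled points are therefore necessary and sufficient for error $O(\varepsilon)$. The exponential gain of Section 4.3 is realized by an unlabeled sample smaller than the labeled one.

#### 4.5.2 Large-margin classifiers

Let $p=2$, and restrict to problems with $|\langle h_\theta,x\rangle|\ge\gamma$ for all $\theta$ and all $x\in\mathcal X$. The labeled data is still arbitrary. In both $\operatorname{err}$ and $R$, replace squared error by the probability of disagreeing with $\operatorname{sign}\langle h_\theta,x\rangle$, and allow randomized rules. Call the resulting quantity $\Psi^\gamma(\varepsilon,u)$.

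**Theorem 4.5.** *For $0<\gamma\le1/16$,*

$$c\min\Big\{1,\frac1{\gamma^2n}\Big\}\le\Psi^\gamma(\varepsilon,u)\le C\Big(\varepsilon+\frac{\log(2n)}{\gamma^2n}\Big).$$

*Proof.* The lower bound is proved in Section 5.4 and the upper bound in Appendix C. $\square$

The lower bound does not depend on $\varepsilon$. Theorem 4.1 therefore has no analogue for an oracle that predicts only signs, even at a constant margin.

## 5 The Hard Instances

### 5.1 Masked words

A *word* is an element $w$ of $\{1,\dots,r\}^k$. A *masked word* $z$ is a word with one letter replaced by $*$. Let $d(w,z)$ count the unmasked positions at which $w$ and $z$ differ. If $d(w,z)=0$, we call $z$ a *mask* of $w$, and $w$ a *completion* of $z$. Each word has $k$ masks, and each masked word has $r$ completions. Two distinct words share at most one mask.

An *$(A,\delta)$-embedding* consists of finite-dimensional vectors $f_w,\phi_z$ with $\|f_w\|_p\le1$ and $\|\phi_z\|_q\le1$ such that

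$$\langle f_w,\phi_z\rangle=A\ \text{ if }d(w,z)=0,\qquad|\langle f_w,\phi_z\rangle|\le\delta\ \text{ otherwise}.$$

**Lemma 5.1.** *For all $k$ and $r$, there is an $(A,\delta)$-embedding with $\delta^2\le\varepsilon/2$ and $A\ge c(\Delta_p+1/\Lambda)$.*

*Proof.* We give two embeddings and take the better one.

*First embedding.* Let $\zeta_0$ equal $2$ with probability $1/3$ and $-1$ otherwise. Put $\zeta=\zeta_0/\|\zeta_0\|_{L^q}$ and $\xi=\operatorname{sign}(\zeta)|\zeta|^{q-1}$. Then $\|\xi\|_{L^p}=\|\zeta\|_{L^q}=\mathbb E\xi\zeta=1$ and $\mathbb E\zeta=0$. Since $\|\zeta_0\|_{L^q}\le2$,

$$|\mathbb E\xi|=\frac{|2^{q-1}-2|}{3\|\zeta_0\|_{L^q}^{q-1}}\ge\frac{|1-2^{2-q}|}3\ge c\Delta_p .$$

Take an independent copy $(\xi_{i,a},\zeta_{i,a})$ of the pair for each position $i$ and letter $a$. Define

$$f_w=\prod_i\xi_{i,w_i},\qquad \phi_z=\operatorname{sign}(\mathbb E\xi)\prod_{i:\,z_i\ne*}\zeta_{i,z_i}.$$

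In $\mathbb E f_w\phi_z$, the masked position contributes $\mathbb E\xi$, a matching position contributes $1$, and a differing position contributes $0$. The spaces $L^p$ and $L^q$ of a finite probability space are isometric to finite-dimensional $\ell_p$ and $\ell_q$, with the pairing preserved. We obtain an $(|\mathbb E\xi|,0)$-embedding. This proves the lemma when $p\notin[3/2,3]$, since then $\Delta_p\ge1/6$.

*Second embedding* (after [16]). Let $m=\lceil(\Lambda+1)/2\rceil$. For polynomials $P$ of degree at most $m$, Bernstein's inequality gives $|P'(0)|\le2m\max_{|s|\le1/2}|P(s)|$. By finite-dimensional duality, there are finitely many points $s_j\in[-1/2,1/2]$ and weights with $\sum_j|\nu_j|\le1$ such that $\sum_j\nu_jP(s_j)=P'(0)/(2m)$ for all these $P$. Consequently,

$$\sum_j\nu_js_j=\frac1{2m},\qquad\Big|\sum_j\nu_js_j^{\,i}\Big|\le2^{-m}\quad(i\ge2).$$

Indeed, the second sum vanishes for $2\le i\le m$, and $|s_j|^i\le2^{-m}$ for $i>m$.

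Let $b_0,b_1,\dots$ be standard basis vectors. Put $\psi_s(*)=b_0$ and $\psi_s(a)=sb_0+\sqrt{1-s^2}\,b_a$ for each letter $a$. Extend $\psi_s$ to words and masked words by tensor products. These are Euclidean unit vectors, and

$$\langle\psi_s(w),\psi_s(z)\rangle=s^{1+2d(w,z)}.\tag{5.1}$$

The vectors

$$f_w=\bigoplus_j\operatorname{sign}(\nu_j)|\nu_j|^{1/2}\psi_{s_j}(w),\qquad \phi_z=\bigoplus_j|\nu_j|^{1/2}\psi_{s_j}(z)$$

therefore form a $(1/(2m),2^{-m})$-embedding for $p=2$.

For $p\in[3/2,3]$, send each of these vectors $v$ to the random variable $3^{-1/4}\langle v,\sigma\rangle$, where $\sigma$ is a uniform sign vector. Its $L^4$ norm is at most one, and hence so are its $L^p$ and $L^q$ norms. All pairings are divided by $\sqrt3$. $\square$

### 5.2 The source domain

Given $0<\tau<1$, set

$$k=\lceil1/\tau\rceil,\quad r=\lceil100e^{2/\tau}\rceil,\quad\kappa=\tau/100,$$

$$D=\lceil4k\kappa^{-2}\ln r\rceil,\quad\mu=\tfrac12D^{-1/p},\quad l=\lceil1/(\mu^2\tau)\rceil .$$

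Then $1/\tau\le l\mu^2\le2/\tau$, and $l=\Theta(\tau^{-5})$ when $p=2$. By Hoeffding's inequality and a union bound, there are vectors $\sigma_w\in\{\pm1\}^D$ with $|\langle\sigma_w,\sigma_{w'}\rangle|\le\kappa D$ for all $w\ne w'$.

The parameter is a vector $\theta=(\theta_w)$ with $\|\theta\|_1\le1$. A source example consists of a uniform index $j\le D$ and a label $y\in\{\pm1\}$ with mean $\mu\sum_w\theta_w\sigma_w(j)$. The data $S$ consists of $l$ independent examples. Write $\mathbf 1_w$ for the parameter with a single entry $1$ at $w$.

**Lemma 5.2.** *(a) For each $w$ there is an estimator $\hat\theta_w$ with $\mathbb E_\theta(\hat\theta_w-\theta_w)^2\le2\tau$ for all $\theta$.*

*(b) For a masked word $z$ and a sign $s$, let $\bar P_{s,z}$ be the average of $P_{s\mathbf 1_w}$ over the completions $w$ of $z$. Then $\operatorname{TV}(\bar P_{s,z},P_0)\le1/10$.*

*Proof.* (a) The estimator $\hat\theta_w=(l\mu)^{-1}\sum_iy_i\sigma_w(j_i)$ has bias at most $\kappa$ and variance at most $1/(l\mu^2)\le\tau$.

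(b) The likelihood ratio of $P_{s\mathbf 1_w}$ to $P_0$ is $\prod_i(1+s\mu y_i\sigma_w(j_i))$. Summing over pairs of completions gives

$$1+\chi^2(\bar P_{s,z}\,\|\,P_0)=\frac1{r^2}\sum_{w,w'}\Big(1+\mu^2\frac{\langle\sigma_w,\sigma_{w'}\rangle}D\Big)^l\le\frac{e^{2/\tau}}r+e^{2\kappa/\tau}\le1.04 .$$

Now use $\operatorname{TV}\le\frac12\sqrt{\chi^2}$. $\square$

The source sample can thus answer a question about one named word, but it cannot search the completions of a mask. The target marginal will name the word.

### 5.3 Proof of Theorem 4.2

Take $\tau=\varepsilon/2$ and the embedding of Lemma 5.1. Put

$$h_\theta=\sum_w\theta_w\,(f_w/2,\ \mu\sigma_w),$$

so that $\|h_\theta\|_p\le1$. Identify the source index $j$ with the point $(0,b_j)$. Its label then has mean $\langle h_\theta,(0,b_j)\rangle$. The target points are $0$ and the vectors $x_z=(\phi_z,0)$. Let $Q_w$ put mass $1-1/n$ on $0$ and spread mass $1/n$ uniformly over the masks of $w$.

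*Oracle error.* Predict $0$ at the origin and $A\hat\theta_w/2$ elsewhere. At a mask $z$ of $w$, twice the prediction error equals

$$A(\hat\theta_w-\theta_w)-\sum_{w'\ne w}\theta_{w'}\langle f_{w'},\phi_z\rangle .$$

For $w'\ne w$, the mean of $\langle f_{w'},\phi_z\rangle^2$ over these masks is at most $1/k+\delta^2\le2\tau$. By Minkowski's inequality, each of the two terms above has root mean square at most $\sqrt{2\tau}$. Hence $R(Q_w)\le2\tau=\varepsilon$.

*Error of any learner.* Draw a uniform word $w$ and an independent uniform sign $s$. Set $\theta=s\mathbf 1_w$ and $Q=Q_w$. Consider the event that all $u$ target points are $0$ and the test point is not. It is independent of $(w,s,S)$ and has probability $(1-1/n)^{n-1}/n\ge1/(en)$. On this event, any labels of the $u$ points are fair coins.

Reveal the masked word $z$ behind the test point. Given $z$, the word $w$ is a uniform completion, so $S$ has law $\bar P_{s,z}$. By Lemma 5.2(b), every guess of $s$ fails with probability at least $(1-1/5)/2=2/5$. The correct prediction is $sA/2$, so a wrong sign costs at least $A^2/4$. The average error is therefore at least $A^2/(10en)$. $\square$

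### 5.4 The lower bound in Theorem 4.5

Take $p=2$, $\tau=\varepsilon/9$ and $\psi=\psi_{1/2}$. A *block* has a parameter in $\{0\}\cup\{\mathbf 1_w\}_w$, the source sample of Section 5.2, and

$$x_z=\frac{(\psi(z),1)}{\sqrt2},\qquad h_{\mathbf 1_w}=\frac{(\psi(w),-1/4)}{\sqrt2},\qquad h_0=\frac{(0,-1/4)}{\sqrt2}.$$

By (5.1), $h_{\mathbf 1_w}$ equals $1/8$ on the masks of $w$ and is at most $-1/16$ on all other masked words. The hypothesis $h_0$ equals $-1/8$ on all of them. Every hypothesis equals $-1/8$ at the *blank* point $(0,1)/\sqrt2$.

Take the orthogonal sum of $B=\min\{n,\lfloor1/(256\gamma^2)\rfloor\}$ blocks, with separate parameters and independent source samples. Divide the hypotheses by $\sqrt B$. The margin is then at least $\gamma$. Given words $w_1,\dots,w_B$, let $Q$ spread mass $1/n$ uniformly over the masks of $w_i$ in block $i$, and put the remaining mass on one blank point.

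The oracle predicts $-1$ at the blank point, and predicts $+1$ in block $i$ exactly when $\hat\theta_{w_i}\ge1/2$. By Lemma 5.2(a) and Markov's inequality, its error is at most $8\tau+1/k\le\varepsilon$.

Now draw the $w_i$ independently and uniformly. Independently for each block, let its parameter be $\mathbf 1_{w_i}$ or $0$ with equal probability. With probability at least $B/(en)$, the test point is a mask $z$ in a block from which no other mask was drawn. The other blocks then carry no information about its label. Predicting that label amounts to testing $\bar P_{+1,z}$ against $P_0$, which fails with probability at least $9/20$. The error is therefore at least $cB/n$. $\square$

## 6 Conclusions

We determined the worst-case price of adapting without unlabeled target data, for every $1<p<\infty$ and up to absolute constants. For kernel predictors, an oracle error $\varepsilon$ can deteriorate to order $1/\log^2(1/\varepsilon)$ and no further. For the other $\ell_p$ norms, and for large-margin classification, it can deteriorate to a constant.

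These results compare errors at equal labeled data, and do not assert an exponential saving in labels. The hard instances are high-dimensional and depend on $\varepsilon$. The upper bounds concern classes that do not depend on $Q$. Closing the logarithmic gaps in $u$ in Theorems 4.4 and 4.5 remains open.

## Appendix A: Proof of Theorem 4.1

If $T=0$, then $|q-2|>1/16$ or $\Lambda<4$. The zero predictor has error at most one, which suffices. Assume from now on that $T\ge1$, so that $\alpha T\le1/8$ and $|q-2|\le1/16$. All norms in this appendix are $\ell_q$ norms.

**Step 1: an almost symmetric inner product.** We use the semi-inner product [18]

$$[a,b]=\|a\|^{2-q}\sum_i\operatorname{sign}(a_i)|a_i|^{q-1}b_i,\qquad[0,b]=0.$$

It is linear in $b$ and homogeneous in $a$. It satisfies $[a,a]=\|a\|^2$, $|[a,b]|\le\|a\|\|b\|$ and $\frac d{ds}\|a+sb\|^2=2[a+sb,b]$. We claim that

$$|[a,b]-[b,a]|\le\alpha\|a\|\|b\|.\tag{A.1}$$

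It suffices to treat unit vectors. Let $m_i$ and $\rho_im_i$ be the larger and the smaller of $|a_i|$ and $|b_i|$. Coordinate $i$ contributes at most $m_i^q|\rho_i-\rho_i^{q-1}|$ to the left side. The mean value theorem, applied to the exponent, gives

$$|\rho-\rho^{q-1}|\le|q-2|\sqrt\rho\,\ln(1/\rho)\le|q-2|\qquad(0<\rho\le1).$$

Since $\sum_im_i^q\le2$, (A.1) follows.

In the identity $\|a+b\|^2-\|a\|^2=2\int_0^1[a+sb,b]\,ds$, swap the arguments, expand by linearity, and swap $[b,a]$ back. Two applications of (A.1) give

$$\Big|\|a+b\|^2-\|a\|^2-2[a,b]-\|b\|^2\Big|\le4\alpha\|b\|\max\{\|a\|,\|a+b\|\}.\tag{A.2}$$

**Step 2: the energy of one test point.** Put $e_t=x-g_t$ and $a_t=[e_t,g_t]$. Zero is feasible, so $\|e_t\|\le1$. Optimality of $g_t$ gives $[e_t,g]\le a_t$ whenever $N(g)\le\eta_t$. Hence $a_t\ge0$ and

$$|[e_t,v]|\le a_tN(v)/\eta_t\quad\text{for all }v.\tag{A.3}$$

In particular, $[e_t,e_{t-1}-e_t]=[e_t,g_t-g_{t-1}]\ge a_t/2$. By (A.2),

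$$\|e_{t-1}\|^2-\|e_t\|^2\ge a_t+\|e_{t-1}-e_t\|^2-8\alpha .$$

Summing over $t$, we find that for every $x$

$$\sum_{t=1}^T\big(a_t+\|e_{t-1}-e_t\|^2\big)\le2.\tag{A.4}$$

**Step 3: averages of residuals.** Fix $Q$ with $R(Q)\le\varepsilon$ and a function $\beta$ with $\mathbb E_Q\beta^2=1$. Define

$$y_t=\mathbb E_Q[\beta e_t],\qquad\bar a_t=\mathbb E_Q[|\beta|a_t],\qquad d_t=\|y_{t-1}-y_t\|.$$

Then $\|y_t\|\le1$. By (A.4) and Cauchy–Schwarz, $\sum_{t=1}^T\bar a_t\le2$ and $\sum_{t=1}^Td_t^2\le2$. Since $y_t=\mathbb E[\beta x]-\mathbb E[\beta g_t]$, Lemma 3.1 and convexity of $N$ give

$$N(y_t)\le\sqrt\varepsilon+\eta_t\le2\eta_t.\tag{A.5}$$

Also $[v,y_t]=\mathbb E\big[\beta\,[v,e_t]\big]$, so (A.1) and (A.3) give

$$|[v,y_t]|\le\bar a_tN(v)/\eta_t+\alpha\|v\|.\tag{A.6}$$

Take $v=y_{t-1}$, for which $N(v)\le\eta_t$. We get

$$\|y_{t-1}\|^2=[y_{t-1},y_{t-1}-y_t]+[y_{t-1},y_t]\le\|y_{t-1}\|(d_t+\alpha)+\bar a_t .$$

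Thus $\|y_{t-1}\|^2\le(d_t+\alpha)^2+2\bar a_t$, and

$$\sum_{t=0}^{T-1}\|y_t\|^2\le4+2\alpha^2T+4\le9.$$

**Step 4: summing over scales.** Put $Y_t=\sum_{s<t}y_s$ and $M=\max_{1\le t\le T}\|Y_t\|$. By (A.5), $N(Y_t)\le2\eta_t$. For $1\le t<T$, (A.2) and (A.6) give

$$\|Y_{t+1}\|^2-\|Y_t\|^2\le2[Y_t,y_t]+\|y_t\|^2+4\alpha M\le4\bar a_t+\|y_t\|^2+6\alpha M .$$

Since $Y_1=y_0$, summation yields $M^2\le17+\frac34M$. Hence $M\le5$.

Let $\bar e=x-\bar g(x)$. For every $\theta$ we have $\mathbb E_Q[\beta\langle h_\theta,\bar e\rangle]=\langle h_\theta,Y_T\rangle/T\le5/T$. Because $\beta$ was an arbitrary unit vector of $L^2(Q)$, the function $\langle h_\theta,\bar e\rangle$ has $L^2(Q)$ norm at most $5/T$. Minkowski's inequality now gives

$$\operatorname{err}^{1/2}\le5/T+\eta_T\le10\max\{8\alpha,4/\Lambda\}+\varepsilon^{1/4}.$$

Finally, $\alpha=4q\Delta_p\le12\Delta_p$ and $\varepsilon^{1/4}\le C/\Lambda$. $\square$

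## Appendix B: The upper bound in Theorem 4.4

In this appendix, put $K=2n$ and $T=\lfloor\Lambda/(16\log_2K)\rfloor$. Fix $Q$ with $R(Q)\le\varepsilon$, and let $\Sigma=\mathbb E_Q\,xx^\top$. The learners below do not depend on $Q$.

### B.1 Few unlabeled points: $T\ge1$

In this case $n$, $T$ and $K^T$ are all at most $\varepsilon^{-1/16}$.

**The learner.** Let $X$ be the matrix with columns $x_1,\dots,x_n$. Put $\eta_t=K^t\sqrt n\,\varepsilon^{1/4}$ and

$$V_t=\{G:N(Gb)\le\eta_t\|b\|\text{ for all }b\in\mathbb R^n\}.$$

For $1\le t\le T$, let $G_t$ be the Frobenius projection of $X$ onto the closed convex set $V_t$, and let $E_t=X-G_t$. Write $\bar G$ and $\bar E$ for their averages over $1\le t\le T$. The learner estimates the inner product of $h_\theta$ with the last column of $\bar G$, with root mean squared error at most $2\eta_T$.

The projections commute with permutations of the columns. By exchangeability,

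$$\operatorname{err}\le8\eta_T^2+2\Gamma/n,\qquad\Gamma=\mathbb E\|\bar E^\top h_\theta\|^2 .$$

We have $\eta_T^2\le\varepsilon^{5/16}\le\varepsilon^{1/4}/n$. We will show that $\Gamma\le11/T^2$, which gives $\operatorname{err}\le C\log^2(2n)/(n\Lambda^2)$.

We may assume $\Gamma\ge1/T^2$. Put $\beta=\bar E^\top h_\theta/\sqrt\Gamma$. Then $\mathbb E\|\beta\|^2=1$. Also $\|\beta\|\le\sqrt n\,T$, because $\|E_t\|_F\le\|X\|_F\le\sqrt n$.

**A starting point for the analysis.** Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue above $\sqrt\varepsilon$. Lemma 3.1, applied to the weight $x\mapsto\langle x,\Sigma^{+}\Pi v\rangle$, gives $N(\Pi v)\le\varepsilon^{1/4}\|v\|$. Hence $G_0=\Pi X$ belongs to $V_0$.

Put $E_0=X-G_0$, and let $O$ be the off-diagonal part of $E_0^\top E_0$. Since $\operatorname{tr}\Sigma\le1$,

$$\mathbb E\|O\|_F^2\le n^2\operatorname{tr}\big((I-\Pi)\Sigma^2\big)\le n^2\sqrt\varepsilon .$$

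The diagonal entries of $E_0^\top E_0$ are at most one. Therefore

$$\mathbb E\|E_0\beta\|^2\le1+\mathbb E\big[\|O\|_F\|\beta\|^2\big]\le1+n^{3/2}T\varepsilon^{1/4}\le2.\tag{B.1}$$

**Energy.** For $t\ge1$, put $a_t=\operatorname{tr}E_t^\top G_t$. The projection property says that $\operatorname{tr}E_t^\top G\le a_t$ for all $G\in V_t$. We apply it to multiples of $vb^\top$, to $G_t(I-bb^\top)$ for a unit vector $b$, and to $KG_{t-1}$. For all $v$ and $b$ this gives, respectively,

$$|\langle E_tb,v\rangle|\le\frac{a_t\|b\|N(v)}{\eta_t},\qquad\langle E_tb,G_tb\rangle\ge0,\qquad\operatorname{tr}E_t^\top G_{t-1}\le\frac{a_t}K.\tag{B.2}$$

Expand $E_{t-1}=E_t+(G_t-G_{t-1})$. The third inequality gives $\|E_{t-1}\|_F^2\ge\|E_t\|_F^2+a_t$, so $\sum_ta_t\le n$. The first two give

$$\|E_{t-1}b\|^2\ge\|E_tb\|^2+\|(E_{t-1}-E_t)b\|^2-2a_t\|b\|^2/K .$$

Summing over $t$ yields $\sum_t\|(E_{t-1}-E_t)b\|^2\le\|E_0b\|^2+\|b\|^2$. Put $y_t=\mathbb E[E_t\beta]$. Taking $b=\beta$ and using (B.1), we obtain

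$$\sum_{t=1}^T\|y_{t-1}-y_t\|^2\le3.\tag{B.3}$$

**Almost orthogonality.** We have $\mathbb E[X\beta]=\sum_i\mathbb E\big[\mathbb E[\beta_i\mid x_i]\,x_i\big]$. Lemma 3.1 gives $N(\mathbb E[X\beta])\le\sqrt{n\varepsilon}\le\eta_0$. Hence $N(y_s)\le2\eta_s$ for every $s\ge0$. By the first inequality of (B.2),

$$\sum_{0\le s<t\le T}|\langle y_t,y_s\rangle|\le\sum_{0\le s<t\le T}2K^{s-t}\,\mathbb E\big[a_t\|\beta\|\big]\le\frac{2n}{K-1}\le2 .$$

Together with (B.3), this gives $\sum_{t=1}^T\|y_t\|^2\le7$ and then $\|\sum_{t=1}^Ty_t\|^2\le11$. Finally, $T\sqrt\Gamma=\langle h_\theta,\sum_{t=1}^Ty_t\rangle$, so $\Gamma\le11/T^2$.

### B.2 Many unlabeled points: $T=0$

This case uses standard arguments. Let $\hat Q$ be the empirical law of $x_1,\dots,x_n$. For each possible value of $\hat Q$, fix a rule with worst-case error at most $R(\hat Q)+\varepsilon$ on it, and apply that rule to $x_n$. The leave-one-out argument of [19], which is exchangeability of $x_1,\dots,x_n$, gives

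$$\operatorname{err}\le\mathbb E R(\hat Q)+\varepsilon.\tag{B.4}$$

To bound $R(\hat Q)$, take a rule with worst-case error at most $2\varepsilon$ on $Q$. Project its output in $L^2(Q)$ onto the closed convex set $\{\langle h,\cdot\rangle:\|h\|\le1\}$. The result is an estimator $\hat h$ in the unit ball with

$$\mathbb E_\theta\|(\Sigma+\varepsilon I)^{1/2}(\hat h-h_\theta)\|^2\le6\varepsilon\quad\text{for all }\theta.$$

Put $v_i=\sqrt\varepsilon\,(\Sigma+\varepsilon I)^{-1/2}x_i$. Using $\hat h$ as a rule for $\hat Q$ shows that $R(\hat Q)\le\frac6n\|\sum_iv_iv_i^\top\|$. Moreover, $\|v_i\|\le1$ and $\mathbb E\,v_iv_i^\top\preceq\varepsilon I$.

We finish as in [20]. For symmetric matrices $A_i$ of order at most $n$ and independent uniform signs $\sigma_i$,

$$\mathbb E\Big\|\sum_i\sigma_iA_i\Big\|\le\Big(2\ln(2n)\Big\|\sum_iA_i^2\Big\|\Big)^{1/2}$$

by [21, Theorem 4.1.1]. Let $M=\mathbb E\|\sum_iv_iv_i^\top\|$. Symmetrize, and apply this inequality conditionally, in the span of the $v_i$. We get $M\le n\varepsilon+2\sqrt{2M\ln(2n)}$, and so $M\le2n\varepsilon+8\ln(2n)$. Hence

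$$\operatorname{err}\le13\varepsilon+48\ln(2n)/n .$$

Since $T=0$ means $\Lambda<16\log_2(2n)$, the stated bound follows. $\square$

## Appendix C: The upper bound in Theorem 4.5

Suppose that the classifiers $\operatorname{sign}\langle h_\theta,\cdot\rangle$ shatter $x_1,\dots,x_d$. Averaging over sign patterns $\sigma$ gives $\gamma d\le\mathbb E\|\sum_i\sigma_ix_i\|\le\sqrt d$. The VC dimension is therefore at most $1/\gamma^2$.

We use the relative deviation inequality of Vapnik and Chervonenkis, in the form of [9, Lemma 1]. With probability at least $1-1/n$, all pairs $g,g'$ of these classifiers satisfy

$$\hat Q(g\ne g')\le2Q(g\ne g')+\frac{C\log(2n)}{\gamma^2n}.$$

Take a rule with worst-case error at most $2\varepsilon$ on $Q$. Replace its output by a classifier of the class whose $Q$-disagreement with it is within $\varepsilon$ of the smallest possible. By the triangle inequality, the new rule has worst-case error at most $5\varepsilon$ on $Q$. On the event above, it shows that $R(\hat Q)\le10\varepsilon+C\log(2n)/(\gamma^2n)$. Off that event, $R(\hat Q)\le1$. The learner of Appendix B.2 and inequality (B.4) apply unchanged to the classification loss, which completes the proof. $\square$
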